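# Online nearest neighbor classification by packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasgupta and So showed that, in the realizable setting, the 1-nearest neighbor rule has a vanishing mistake rate against dominated adversaries. We give a shorter and more elementary proof of their theorem in its full generality. It rests on one observation: the balls around the learner's mistakes, with radii a quarter of their margins, are disjoint. The pigeonhole principle and a union bound do the rest.

## 1 Introduction

Let $(\mathcal X,\rho)$ be a metric space whose points are labeled by a fixed, unknown concept $c:\mathcal X\to\mathcal Y$. In round $t=1,2,\ldots$, an online learner:

- is shown a point $x_t\in\mathcal X$,
- guesses a label $\hat y_t$,
- is told $y_t=c(x_t)$ and pays $\ell(x_t,y_t,\hat y_t)$.

The loss $\ell$ takes values in a bounded interval $[0,L]$ and is zero on correct guesses. The *nearest neighbor rule* guesses $\hat y_t=y_s$, where $s<t$ minimizes $\rho(x_s,x_t)$. Ties and the first guess are settled arbitrarily.

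Dasgupta and So (2023) found general conditions under which the average loss of this rule tends to zero. Their proof covers the space by regions that are easy to learn, then applies the strong law of large numbers for martingales.

> **Question.** Can their theorem be proved directly, by counting the mistakes?

### 1.1 The worst-case adversary

Some restriction on the instances is necessary, as their example shows. Let $c$ be the sign function on $\mathbb R$ and let $x_t=(-1/3)^t$. Each new point is closest to its predecessor, which has the other sign, so every guess after the first is wrong.

To keep forcing mistakes, this sequence moves ever closer to the origin. Our proof explains why: each mistake uses up a ball whose radius is proportional to its distance from the other class.

### 1.2 Smoothed online learning

Let $\nu$ be a Borel measure on $\mathcal X$. A smoothed adversary chooses a distribution $\mu_t$ in round $t$, using the entire history. Conditionally on that history, $x_t$ has law $\mu_t$.

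**Definition 1** (Dominated adversary; Dasgupta and So, 2023). The adversary is *$\nu$-dominated* if its choices lie in a fixed family $\mathcal M$ with the following property. For each $\varepsilon>0$ there is a $\delta>0$ such that every Borel set with $\nu(A)<\delta$ has $\mu(A)<\varepsilon$ for all $\mu\in\mathcal M$.

One example is the *$\sigma$-smoothed* adversary, for which $\mu_t\le\nu/\sigma$ (Haghtalab et al., 2020).

### 1.3 Main results

The *margin* of a point and the *boundary* of the concept are

$$m(x)=\inf\{\rho(x,x'):c(x')\ne c(x)\},\qquad \partial\mathcal X=\{x:m(x)=0\}.$$

**Assumption 1** (Boundary condition). $\partial\mathcal X=\mathcal N\cup\mathcal Z$, with $\mathcal N$ countable and $\nu(\mathcal Z)=0$.

**Theorem 2** (Convergence of nearest neighbor; Dasgupta and So, 2023, Theorem 4). *Suppose that $\rho$ is separable, $\nu$ is finite, and $c$ satisfies Assumption 1. Against any $\nu$-dominated adversary, the nearest neighbor rule satisfies*

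$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T\ell(x_t,y_t,\hat y_t)=0\quad\text{a.s.}$$

The statement in So's research exam slides is the special case of zero-one loss and $\mathcal N=\varnothing$.

Our contribution is the proof in Sections 2 and 3. From measure theory it needs only the continuity of a finite measure and the first Borel–Cantelli lemma. It also produces a finite-time tail bound, inequality (4), that holds uniformly over the adversary's strategies. Section 4 obtains an explicit rate from the same argument.

### 1.4 Related works

Cover and Hart (1967) treated i.i.d. instances. For dominated adversaries, the simplest earlier proof we know is that of Dasgupta and So (2024, Theorem 7 with Lemmas 5, 9 and 10). It removes the layer of "online local consistency" from their 2023 proof and assumes $\mathcal N=\varnothing$.

We take two ideas from those proofs: scaling balls by the margin, and confining all but finitely many mistakes to a set of small measure. The steps compare as follows.

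| Step | Dasgupta and So (2023, 2024) | This note |
|---|---|---|
| Geometry | Define mutually-labeling sets; show that each admits at most one mistake; show that small balls are such sets | Show that the mistakes have disjoint balls |
| Separability | Cover the non-boundary points and extract a countable subcover | Fix a dense sequence |
| Points of $\mathcal N$ | A second kind of easy set (2023); excluded (2024) | The same lemma, with radius zero |
| Probability | Martingale strong law | Union bound and Borel–Cantelli |

The 2024 paper also proves consistency for all measurable concepts on upper doubling spaces. That is a separate theorem, which we do not address.

Packing at one fixed scale is a familiar way to bound nearest neighbor mistakes when the classes are uniformly separated. See Kulkarni and Posner (1995) and Beygelzimer et al. (2019, Theorem 21), and also the packing bound of Dasgupta and So (2024, Lemma 20). For condensing a finite training set, Flores-Velazco and Mount (2019) use a separation that varies with each point's distance to another class. Lemma 4 below is in the same spirit.

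Counting disjoint balls with a dense sequence is the textbook proof that disjoint open sets in a separable space are countably many. The union bound (2) is also standard; Impagliazzo and Kabanets (2010) and Linial and Luria (2014) give sharper forms.

## 2 Preliminaries

Call round $t$ a *mistake* if $t\ge2$ and $\hat y_t\ne y_t$. Let $M_T$ be the number of mistakes up to time $T$. The total loss is at most $L(1+M_T)$, so it suffices to show that $M_T/T\to0$ almost surely. A constant concept causes no mistakes, so we assume that $c$ is not constant. All margins are then finite.

### 2.1 Margin balls

The margin is 1-Lipschitz:

$$m(x)\le m(x')+\rho(x,x').\tag{1}$$

Indeed, if $c(x)\neq c(x')$, then $m(x)\le\rho(x,x')$. Otherwise $m(x)$ and $m(x')$ are distances to the same set.

**Definition 3** (Margin ball). The *margin ball* of $x$ is the closed ball

$$B_x=\{z\in\mathcal X:\rho(x,z)\le m(x)/4\}.$$

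In particular, $B_x=\{x\}$ when $x$ is a boundary point.

### 2.2 A union bound

Let $A$ be a Borel set with $\mu(A)\le\varepsilon$ for all $\mu\in\mathcal M$. For any $k$ fixed rounds, successive conditioning shows that all $k$ instances land in $A$ with probability at most $\varepsilon^k$. Summing over the choices of rounds gives

$$\Pr\big(x_t\in A\text{ for at least $k$ rounds }t\le T\big)\le\binom Tk\varepsilon^k.\tag{2}$$

These are the only events whose probabilities we estimate, so we need no measurability assumption on $c$ or on the tie-breaking. If $M_T$ is not measurable, read $\Pr$ below as outer probability.

## 3 Convergence of nearest neighbor

**Lemma 4** (Mistakes form a packing). *On any sequence of instances, if round $t$ is a mistake and $s<t$, then $B_{x_s}\cap B_{x_t}=\varnothing$.*

*Proof.* Let $r=\rho(x_s,x_t)$. The nearest neighbor of $x_t$ is within distance $r$ of it and has a different label. Hence $r>0$ and $m(x_t)\le r$. By (1), $m(x_s)\le2r$. The two radii therefore sum to at most $3r/4<r$. ∎

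**Proof of Theorem 2.** Let $q_1,q_2,\ldots$ be a dense sequence in $\mathcal X$ that includes every point of $\mathcal N$, and put

$$A_k=\{x:\ B_x\text{ contains none of }q_1,\ldots,q_k\}.$$

By Lemma 4, each $q_i$ lies in the margin ball of at most one mistake. So at most $k$ mistakes fall outside $A_k$:

$$M_T\le k+\#\{t\le T:x_t\in A_k\}.\tag{3}$$

The sets $A_k=\bigcap_{i\le k}\{x:m(x)<4\rho(x,q_i)\}$ decrease, and they are open by (1). If $m(x)>0$ or $x\in\mathcal N$, then $B_x$ contains some $q_i$, so $\bigcap_kA_k\subset\mathcal Z$. Since $\nu$ is finite, $\nu(A_k)\to0$. By domination, $\varepsilon_k:=\sup_{\mu\in\mathcal M}\mu(A_k)\to0$. Combining (2) and (3),

$$\Pr(M_T\ge2k)\le\binom Tk\varepsilon_k^{\,k}\le 2^T\varepsilon_k^{\,k}.\tag{4}$$

Fix a rational $\alpha>0$ and take $k=\lceil\alpha T\rceil$. The right side of (4) is at most $(2\varepsilon_k^{\alpha})^T$, which is at most $2^{-T}$ for all large $T$. By Borel–Cantelli, $\limsup_T M_T/T\le2\alpha$ almost surely. Intersecting these events over $\alpha$ gives $M_T/T\to0$ almost surely. ∎

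**Remark 5** (Ergodically dominated processes). Dasgupta and So (2024, Theorem 7) allow any process with the following property: for each $\varepsilon>0$, every set of sufficiently small $\nu$-measure is almost surely visited with upper asymptotic frequency below $\varepsilon$. Since (3) holds on every sequence and $\nu(A_k)\to0$, that version follows on dividing (3) by $T$.

## 4 Rates of convergence

The proof of Theorem 2 is complete. To get a rate, we count the same disjoint balls by volume.

**Theorem 6** (Rate of convergence). *Let $\mathcal X$ be the Euclidean unit ball in $\mathbb R^d$, with $d\ge2$, and let $\nu$ be the uniform distribution on it. Suppose that $\nu(\{m\le r\})\le Cr$ for all $r>0$ and that the adversary is $\sigma$-smoothed. For any $p\in(0,1)$, with probability at least $1-p$,*

$$M_T\le84\,C\left(\frac T\sigma\right)^{1-1/d}+\log_2\frac{T(T+1)}p\qquad\text{for all }T\ge1.$$

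Such a $C$ exists whenever the boundary has finite upper Minkowski content, meaning that its $r$-neighborhood has measure $O(r)$ as $r\to0$. To see this, note that $c$ is locally constant off the boundary. A segment joining differently labeled points must therefore meet $\partial\mathcal X$, which gives $\rho(x,\partial\mathcal X)\le m(x)$.

For fixed $\sigma$, the mistake rate is $O(T^{-1/d})$. This implies the rate $T^{(-1+o(1))/(d+1)}$ stated for the unit ball by Dasgupta and So (2023, Theorem 5). They also give more general rates, over which we claim no improvement.

*Proof.* Fix $T$, and set $r=8(\sigma/T)^{1/d}$ and $S=C(T/\sigma)^{1-1/d}$.

*Margins above $r$.* As $\mathcal X$ is convex with diameter 2, the ball $B_x$ contains the shrunken copy $x+\frac{m(x)}8(\mathcal X-x)$. Hence $\nu(B_x)\ge(m(x)/8)^d$. If $u<m(x)\le2u$, then (1) gives $B_x\subset\{m\le5u/2\}$. By Lemma 4, the number of mistakes with margin in $(u,2u]$ is therefore at most

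$$\frac{5Cu/2}{(u/8)^d}=20\,C\,(8/u)^{d-1}.$$

Summing over $u=r,2r,4r,\ldots$ shows that at most $40\,C(8/r)^{d-1}=40S$ mistakes have margin above $r$.

*Margins at most $r$.* Each instance lands in $\{m\le r\}$ with conditional probability at most $Cr/\sigma=8S/T$. Let $k=\lceil44S+\log_2(T(T+1)/p)\rceil$. By (2) and $\binom Tk\le(eT/k)^k$, the probability of at least $k$ such rounds by time $T$ is at most

$$\left(\frac{8eS}{k}\right)^k\le2^{-k}\le\frac p{T(T+1)}.$$

Outside this event, $M_T\le40S+k-1$, which is at most the stated bound. The failure probabilities sum over $T$ to at most $p$. ∎

## References

A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, and C. Zhang. Bandit multiclass linear classification: Efficient algorithms for the separable case. arXiv:1902.02244, 2019.

T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13(1):21–27, 1967.

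S. Dasgupta and G. So. Online nearest neighbor classification. arXiv:2307.01170, 2023. Also presented in G. So's research exam slides, August 28, 2023.

S. Dasgupta and G. So. Online consistency of the nearest neighbor rule. *Advances in Neural Information Processing Systems*, 37, 2024. arXiv:2410.23644.

A. Flores-Velazco and D. Mount. Guarantees on nearest-neighbor condensation heuristics. arXiv:1904.12142, 2019.

N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis of online and differentially private learning. *Advances in Neural Information Processing Systems*, 33:9203–9215, 2020.

R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. ECCC TR10-072, 2010.

S. Kulkarni and S. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Transactions on Information Theory*, 41(4):1028–1039, 1995.

N. Linial and Z. Luria. Chernoff's inequality: A very elementary proof. arXiv:1403.7739, 2014.
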